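\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\zosc}{z_{\mathrm{osc}}}
\newcommand{\zeff}{z_{\mathrm{eff}}}
\newcommand{\zeq}{z_{\mathrm{eq}}}
\newcommand{\yser}{y_{\mathrm{series}}}
\newcommand{\ysh}{y_{\mathrm{shunt}}}
\newcommand{\dv}{\widetilde{v}}

\begin{document}

\title{A Short Proof of a Synchronization Condition for Nonlinear Circuits in Dynamic Electrical Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the synchronization theorem of Dhople, Johnson, D\"orfler, and Hamadeh. The theorem concerns: i) identical circuits, each a lumped passive impedance in parallel with a nonlinear current source of bounded slope; and ii) a connected, lumped, passive, linear time-invariant (LTI) coupling network with uniform line characteristics and no shunt elements. It states that the terminal voltages synchronize if the slope bound, multiplied by the peak impedance of each nonzero Laplacian mode, is less than one. We compare the voltage differences with those that the passive elements would produce on their own from the same state. The two signals have comparable norms on every time horizon, and the theorem follows by sending the horizon to infinity and to zero. Barbalat's lemma is not needed, and no boundedness, reachability, or observability assumption is made. Under the same type of gain condition, the argument covers homogeneous networks and identical shunt loads, and it shows that convergence is exponential.
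\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ynchronization} of nonlinear circuits through a shared electrical network is the mechanism by which oscillator-controlled inverters run in parallel without communication~\cite{Johnson14,Torres15}. For networks that contain inductors and capacitors and have arbitrary topology, Dhople, Johnson, D\"orfler, and Hamadeh reduced the question to one scalar gain test for each nonzero eigenvalue of a Laplacian matrix, provided that the lines are uniform and there are no shunt elements~\cite[Theorem~2]{Dhople14}. This paper gives a simpler proof of that theorem, restated below as Theorem~\ref{thm:main}.

The proof in~\cite{Dhople14} extends the analysis of star networks in~\cite{Johnson14}. It constructs a differential feedback system from a commutation property of the Kron-reduced network, imports a bound on the differential gain of the nonlinearity, closes the loop in $\Ltwo$, and ends with Barbalat's lemma. Two further facts are needed along this route and are not verified there: the initial state must contribute only a finite offset to the $\Ltwo$ estimate, and the voltage differences must be uniformly continuous. The closely related input-output theory of Scardovi, Arcak, and Sontag~\cite{Scardovi10}, which treats static coupling, handles initial states by assuming reachability and applies Barbalat's lemma to bounded solutions. Both reachability and boundedness can fail under the hypotheses of Theorem~\ref{thm:main}. Other work on dynamic coupling uses passivity with respect to manifolds~\cite{Torres15} or concerns linear oscillators~\cite{Tuna15}.

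Our proof rests on a single comparison. Let $\dv$ be the deviation of the terminal voltages from their mean, and let $f$ be the same quantity when the nonlinear sources are removed at time zero. The gain condition yields a number $\rho<1$ such that the $\Ltwo$ norms on $[0,T]$ satisfy
\[
\Vert \dv-f\Vert_T\le\rho\,\Vert \dv\Vert_T\quad\text{for all }T>0.
\]
Now $f$ has finite norm, because a passive circuit cannot deliver more energy than it stores. Its initial value is controlled by that norm, because it lies in a finite-dimensional space. The limits $T\to\infty$ and $T\to0$ pass these two properties to $\dv$. By time invariance, $\dv(t)$ is then controlled by the tail of a convergent integral. Thus the estimate that gives square integrability also gives convergence, and no derivative or internal state has to be bounded.

Several ingredients are borrowed. The model and the modal formula in Lemma~\ref{lem:modes} come from~\cite{Dhople14}. The estimate on finite horizons is the small-gain calculation of Sandberg and Zames~\cite{Sandberg64,Zames66}. Subtracting the value of the nonlinearity at the mean is familiar from Lyapunov proofs of synchronization, e.g.,~\cite{Lu06}. Lemma~\ref{lem:free} uses Willems' idea of available storage~\cite{Willems72}; see Hughes~\cite{Hughes17} for the general theory of uncontrollable passive systems. The passage from integral bounds to convergence has precedents in~\cite{Datko70,Willems71,Megretski97}. The closest is~\cite{Willems71}, which assumes reachability and uniform observability. Our contribution is to arrange the proof around the comparison with the free response, so that each step is proved in a few lines and no such assumption is required.

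Sections~\ref{sec:notation}--\ref{sec:problem} fix the notation and the model. Section~\ref{sec:main} contains the proof, and Section~\ref{sec:shunt} adds shunt elements. Section~\ref{sec:case} works out an example, and Section~\ref{sec:conclusion} concludes. The Appendix computes the admittance matrix of a homogeneous network; it is not used for Theorem~\ref{thm:main}.

\section{Notation and Preliminaries}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm, $\one$ for the vector of ones, and $\Pi:=I-\one\one\tr/N$. A vector $v\in\mathbb{R}^N$ has mean $\overline v:=\one\tr v/N$ and deviation $\dv:=\Pi v=v-\overline v\one$. The complete graph has Laplacian $\Gamma:=N\Pi$. As in~\cite{Dhople14}, $\mathcal{F}(P,Q):=(I+PQ)^{-1}P$.

Signals are piecewise continuous on $[0,\infty)$ and take their right-hand limits at jumps. We set
\[
\Vert u\Vert_T:=\Bigl(\int_0^T|u(t)|^2\,\mathrm{d}t\Bigr)^{1/2},\qquad
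\Vert u\Vert_{\Ltwo}:=\lim_{T\to\infty}\Vert u\Vert_T,
\]
and note that $\Vert u\Vert_T/\sqrt T\to|u(0)|$ as $T\to0$.

If a real rational matrix $H$ is proper and has all its poles in the open left half-plane, $\Vert H\Vert_\infty$ is the supremum over real $\omega$ of the spectral norm of $H(\mathrm{j}\omega)$. Otherwise $\Vert H\Vert_\infty:=\infty$. When this norm is finite, the zero-state response $\mathcal{H}u$ to an input $u$ satisfies
\begin{equation}
\Vert\mathcal{H}u\Vert_T\le\Vert H\Vert_\infty\Vert u\Vert_T.
\label{eq:plancherel}
\end{equation}
To see this, set $u$ to zero after time $T$, which does not change the earlier output, and apply Plancherel's identity.

\section{System of Coupled Circuits}\label{sec:model}

We recall the model of~\cite{Dhople14}. All linear parts consist of finitely many passive LTI elements.

\subsection{Nonlinear Circuits}

Each of $N\ge2$ identical circuits consists of an impedance $\zosc(s)\not\equiv0$ in parallel with a source that injects the current $-g(v_j)$, where $v_j$ is the terminal voltage. The slope of $g$ is at most $\sigma$ in modulus, so that
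\begin{equation}
|g(a)-g(b)|\le\sigma|a-b|,\qquad a,b\in\mathbb{R}.
\label{eq:slope}
\end{equation}
On vectors, $g$ acts entry by entry.

\subsection{Electrical Network}\label{sub:network}

The circuits are attached to the boundary nodes $\mathcal{N}=\{1,\dots,N\}$ of a connected network with nodal admittance matrix $Y_{\mathcal{A}}(s)$. No current is injected at the remaining nodes, which form the set $\mathcal{I}$. Eliminating their voltages gives the symmetric \emph{Kron-reduced} admittance matrix
\begin{equation}
Y:=Y_{\mathcal{NN}}-Y_{\mathcal{NI}}Y_{\mathcal{II}}^{-1}Y_{\mathcal{NI}}\tr,
\label{eq:kron}
\end{equation}
where the subscripts denote blocks of $Y_{\mathcal{A}}$.

For real $s>0$, each line admittance $y_{mn}$ and each shunt admittance $y_m$ that is present is a positive number, and
\[
x\tr Y_{\mathcal{A}}x=\sum_{\text{lines}}y_{mn}(x_m-x_n)^2+\sum_{\text{shunts}}y_mx_m^2.
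\]
By connectivity this form can vanish only at constant vectors, so $Y_{\mathcal{II}}$ is invertible. Also, $Yv=0$ exactly when $v$ extends to a null vector of $Y_{\mathcal{A}}$. For such $s$, the kernel of $Y(s)$ is therefore spanned by $\one$ if there are no shunt elements, and is trivial otherwise.

\section{Problem Statement and the Passive Subsystem}\label{sec:problem}

\subsection{Global Asymptotic Synchronization}

The terminal voltages \emph{synchronize} if every solution on $[0,\infty)$, whatever the initial state of the circuits and the network, satisfies
\[
\lim_{t\to\infty}\bigl(v_j(t)-v_k(t)\bigr)=0\quad\text{for all }j,k\in\mathcal{N}.
\]
This is the same as $\dv(t)\to0$.

\subsection{The Passive Subsystem and Its Free Responses}

Replace the nonlinear sources by arbitrary injected currents $w$. What remains is a passive $N$-port. From $v=\zosc(w-Yv)$, its impedance matrix is $Z=\mathcal{F}(\zosc I,Y)$. In the time domain it has the usual circuit equations~\cite[Ch.~4]{Anderson73}
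\[
\dot\xi=A\xi+Bw,\qquad v=C\xi+Dw+M\dot w,
\]
where $M=0$ unless $Z$ has a pole at infinity. These equations describe the whole physical circuit, interior branches included, and need not be minimal or asymptotically stable. The nonlinear system is recovered by setting $w=-g(v)$.

We use two properties of this $N$-port. The first is \emph{superposition}:
\begin{equation}
\dv=f+\mathcal{H}w,\qquad f(t):=\Pi Ce^{At}\xi(0),
\label{eq:super}
\end{equation}
where $\mathcal{H}$ is the zero-state operator with transfer matrix
\[
H:=\Pi Z.
\]
We call $f$ a \emph{free response}. The second is \emph{passivity}: along any trajectory, the energy delivered through the ports is at most the finite energy $E$ stored at time zero, that is,
\begin{equation}
-\int_0^Tw\tr v\,\mathrm{d}t\le E\quad\text{for all }T>0.
\label{eq:passive}
\end{equation}

\section{Synchronization in Networks Without Shunt Elements}\label{sec:main}

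\subsection{Networks With Uniform Line Characteristics}

A network without shunt elements has \emph{uniform line characteristics} if all its line admittances are positive multiples of one admittance $\yser(s)$. This scalar factors out of~\eqref{eq:kron}, so $Y=\yser L$, where $L$ is the constant Kron-reduced Laplacian. By Section~\ref{sub:network}, $L$ is real and symmetric, and its kernel is spanned by $\one$. Let $\lambda_2,\dots,\lambda_N$ be its nonzero eigenvalues.

\begin{lem}\label{lem:modes}
For such a network, $H\one=0$ and
\[
\Vert H\Vert_\infty=\max_{2\le j\le N}\Vert\mathcal{F}(\zosc,\yser\lambda_j)\Vert_\infty.
\]
\end{lem}

\begin{IEEEproof}
In an orthonormal eigenbasis of $L$ that starts with $\one/\sqrt N$, the matrix $H=\Pi\,\mathcal{F}(\zosc I,\yser L)$ is diagonal. Its first diagonal entry is $0$, and the others are $\mathcal{F}(\zosc,\yser\lambda_j)$.
\end{IEEEproof}

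\subsection{The Sufficient Condition and Its Proof}

We first record two properties of free responses. They hold for every network of Section~\ref{sec:model}, with or without shunt elements. The test current below is the one suggested by maximum power transfer.

\begin{lem}\label{lem:free}
If $\Vert H\Vert_\infty<\infty$, there is a constant $K$ such that every free response satisfies
\[
\Vert f\Vert_{\Ltwo}<\infty\qquad\text{and}\qquad|f(0)|\le K\Vert f\Vert_{\Ltwo}.
\]
\end{lem}

\begin{IEEEproof}
Fix $\gamma>\Vert H\Vert_\infty$. Start the passive subsystem from a state $\xi(0)$ that produces $f$, and inject $w=-f/(2\gamma)$. Since $w=\Pi w$, we have $w\tr v=w\tr\dv$. Hence \eqref{eq:passive}, \eqref{eq:super}, the Cauchy--Schwarz inequality, and \eqref{eq:plancherel} give, for every $T$,
\[
E\ge-\int_0^Tw\tr(f+\mathcal{H}w)\,\mathrm{d}t
\ge\frac{\Vert f\Vert_T^2}{2\gamma}-\gamma\Vert w\Vert_T^2
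=\frac{\Vert f\Vert_T^2}{4\gamma}.
\]
The free responses thus form a finite-dimensional space of continuous functions, normed by $\Vert\cdot\Vert_{\Ltwo}$. The map $f\mapsto f(0)$ is linear on this space, and is therefore bounded.
\end{IEEEproof}

\begin{thm}[{\cite[Theorem~2]{Dhople14}}]\label{thm:main}
Let the identical circuits of Section~\ref{sec:model} be coupled by a network with uniform line characteristics and no shunt elements, so that $Y=\yser L$. If
\begin{equation}
\sigma\,\Vert\mathcal{F}(\zosc,\yser\lambda_j)\Vert_\infty<1,\qquad j=2,\dots,N,
\label{eq:condition}
\end{equation}
then the terminal voltages synchronize.
\end{thm}

\begin{IEEEproof}
By Lemma~\ref{lem:modes},
\begin{equation}
H\one=0\qquad\text{and}\qquad\rho:=\sigma\Vert H\Vert_\infty<1.
\label{eq:two}
\end{equation}
Take any solution, and let $f$ be the free response from its initial state. Because $H\one=0$, we may add $g(\overline v)\one$ to the input $w=-g(v)$ in~\eqref{eq:super}:
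\[
\dv-f=\mathcal{H}\bigl(g(\overline v)\one-g(v)\bigr).
\]
By~\eqref{eq:slope}, the $j$th entry of this input has modulus at most $\sigma|\dv_j|$. So~\eqref{eq:plancherel} gives $\Vert\dv-f\Vert_T\le\rho\Vert\dv\Vert_T$, and the triangle inequality gives
\begin{equation}
(1-\rho)\Vert\dv\Vert_T\le\Vert f\Vert_T\le2\Vert\dv\Vert_T,\qquad0<T<\infty.
\label{eq:compare}
\end{equation}

Let $T\to\infty$ in~\eqref{eq:compare}. With Lemma~\ref{lem:free}, this shows that $\Vert\dv\Vert_{\Ltwo}$ is finite and that $\Vert f\Vert_{\Ltwo}\le2\Vert\dv\Vert_{\Ltwo}$. Next, divide~\eqref{eq:compare} by $\sqrt T$ and let $T\to0$. With Lemma~\ref{lem:free} again,
\[
(1-\rho)|\dv(0)|\le|f(0)|\le K\Vert f\Vert_{\Ltwo}\le2K\Vert\dv\Vert_{\Ltwo}.
\]
The constants do not depend on the solution, and a time shift of a solution is a solution. Therefore
\begin{equation}
|\dv(t)|\le\frac{2K}{1-\rho}\Bigl(\int_t^\infty|\dv(\tau)|^2\,\mathrm{d}\tau\Bigr)^{1/2},
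\label{eq:tail}
\end{equation}
and the right-hand side tends to zero as $t\to\infty$.
\end{IEEEproof}

This completes the proof of the main theorem. Uniformity of the lines and absence of shunts were used only to obtain~\eqref{eq:two}, whose second part is the intermediate condition~\cite[(31)]{Dhople14}. Using~\eqref{eq:compare} at one finite horizon also gives a rate.

\begin{cor}\label{cor:rate}
For any system of Section~\ref{sec:model} that satisfies~\eqref{eq:two}, $\dv(t)$ tends to zero exponentially, at a rate independent of the initial state.
\end{cor}

\begin{IEEEproof}
Both~\eqref{eq:compare} and~\eqref{eq:tail} hold. Fix $T>0$. Free responses are analytic, so $\Vert\cdot\Vert_T$ is a norm on their finite-dimensional space and is equivalent there to $\Vert\cdot\Vert_{\Ltwo}$. By~\eqref{eq:compare}, there is then a constant $c>1$ with $\Vert\dv\Vert_{\Ltwo}^2\le c\Vert\dv\Vert_T^2$ for all solutions. For $V(t):=\int_t^\infty|\dv|^2\,\mathrm{d}\tau$, a time shift gives $V(t)\le c\,(V(t)-V(t+T))$, that is, $V(t+T)\le(1-1/c)V(t)$. Now apply~\eqref{eq:tail}.
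\end{IEEEproof}

\section{Synchronization in Networks With Shunt Elements}\label{sec:shunt}

This section recovers the remaining synchronization conditions of~\cite[Corollaries~2--4]{Dhople14}.

\subsection{Identical Shunt Loads and Homogeneous Networks}

Suppose that the reduced network has uniform lines and the same shunt admittance at each node:
\begin{equation}
Y=\ysh I+\yser L,
\label{eq:shunt}
\end{equation}
with $L$ as in Section~\ref{sec:main}. Homogeneous networks provide examples. The \emph{effective impedance} between two nodes is the voltage between them when a unit current enters at one and leaves at the other. A network is \emph{homogeneous} if all pairs of distinct boundary nodes have the same effective impedance $\zeff(s)$ and, when shunt elements are present, all boundary nodes have the same effective impedance to ground. The next lemma is the part of~\cite[Lemmas~2 and~4]{Dhople14} that we need; the resistive case is due to D\"orfler and Bullo~\cite{Dorfler13}. A direct proof is in the Appendix.

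\begin{lem}\label{lem:homog}
A homogeneous network satisfies~\eqref{eq:shunt} with $L=\Gamma$ and $\ysh+N\yser=2/\zeff$. If it has no shunt elements, then $\ysh=0$.
\end{lem}

\subsection{Sufficient Conditions}

\begin{cor}\label{cor:shunt}
Let the system of Section~\ref{sec:model} satisfy~\eqref{eq:shunt}, and put $\zeq:=\mathcal{F}(\zosc,\ysh)$. If
\[
\sigma\,\Vert\mathcal{F}(\zeq,\yser\lambda_j)\Vert_\infty<1,\qquad j=2,\dots,N,
\]
then the terminal voltages synchronize exponentially.
\end{cor}

\begin{IEEEproof}
Here $Z=\mathcal{F}(\zeq I,\yser L)$. The computation in Lemma~\ref{lem:modes}, with $\zeq$ for $\zosc$, gives~\eqref{eq:two}. Apply Corollary~\ref{cor:rate}.
\end{IEEEproof}

\begin{cor}\label{cor:homog}
Let the network of Section~\ref{sec:model} be homogeneous, with or without shunt elements. If
\[
\sigma\,\Vert\mathcal{F}(\zosc,2/\zeff)\Vert_\infty<1,
\]
then the terminal voltages synchronize exponentially.
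\end{cor}

\begin{IEEEproof}
All nonzero eigenvalues of $\Gamma$ equal $N$, and $\mathcal{F}(\zeq,N\yser)=\mathcal{F}(\zosc,2/\zeff)$ by Lemma~\ref{lem:homog}. Apply Corollary~\ref{cor:shunt}.
\end{IEEEproof}

\section{Case Study}\label{sec:case}

The following example shows why a proof of Theorem~\ref{thm:main} cannot assume bounded solutions or a reachable state. Join three circuits in a triangle of unit inductors, so that $\yser=1/s$ and $\lambda_2=\lambda_3=3$. Let $\zosc=1+1/s$ and $g(v)=-v/2$. The modal impedance $h:=\mathcal{F}(\zosc,3\yser)$ satisfies
\[
h(s)=\frac{s^2+s}{s^2+3s+3},\qquad
|h(\mathrm{j}\omega)|^2=\frac{\omega^4+\omega^2}{\omega^4+3\omega^2+9}.
\]
Thus $\Vert h\Vert_\infty=1$, and~\eqref{eq:condition} holds with $\sigma=1/2$. The roots of $h(s)=2$ are $-2$ and $-3$, so the voltage differences are combinations of $e^{-2t}$ and $e^{-3t}$, in agreement with the theorem.

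The mean voltage, however, is $\overline v(0)e^t$, so solutions are in general unbounded. The sum of the inductor currents around the triangle is constant whatever currents are injected, so the passive subsystem has an undamped mode that cannot be reached from the terminals. Finally, $h(\infty)=1$, so $\mathcal{H}$ does not smooth its input. None of these features requires separate treatment in Section~\ref{sec:main}.

\section{Concluding Remarks and Further Questions}\label{sec:conclusion}

Under the gain condition of~\cite{Dhople14}, the voltage differences of the nonlinear system are comparable on every horizon to a free response of its passive part. Synchronization follows from this comparison and two elementary properties of free responses. The argument does not give a sharp rate, since its constants come from equivalence of norms in finite dimensions. For the same reason, an extension to distributed transmission lines would need a substitute for the second inequality of Lemma~\ref{lem:free}.

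\appendix[Admittance Matrix of a Homogeneous Network]

\begin{IEEEproof}[Proof of Lemma~\ref{lem:homog}]
Define the rational functions $\ysh:=\one\tr Y\one/N$ and $\yser:=(2/\zeff-\ysh)/N$. It suffices to prove $Y=\ysh I+\yser\Gamma$ for real $s>0$. There $Y$ is real, symmetric, and positive semidefinite, with the kernel found in Section~\ref{sub:network}. Let $W$ be its Moore--Penrose inverse, and let $d$ be the vector of diagonal entries of $W$.

Measuring an effective impedance between boundary nodes injects no interior current, so it can be computed from $Y$. With $e_n$ the $n$th unit vector and $m\ne n$,
\[
\zeff=(e_m-e_n)\tr W(e_m-e_n)=d_m+d_n-2W_{mn},
\]
and this number is positive. In matrix form,
\begin{equation}
2W=d\one\tr+\one d\tr+\zeff(I-\one\one\tr).
\label{eq:W}
\end{equation}
With shunt elements, $d_n$ is the effective impedance from node $n$ to ground, so $d$ is a multiple of $\one$ by hypothesis. Without them, $W\one=0$, and applying~\eqref{eq:W} to $\one$ shows again that $d$ is a multiple of $\one$. In both cases $W$ equals $(\zeff/2)I$ plus a multiple of $\one\one\tr$. Hence $Y$ acts as $2/\zeff$ on the orthogonal complement of $\one$, and $Y\one=\ysh\one$. The matrix $\ysh I+\yser\Gamma$ acts in the same way. Without shunt elements $Y\one=0$, so $\ysh=0$.
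\end{IEEEproof}

\end{document}
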